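# The Optimal Horizon Dependence of Gap-Dependent Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the gap-dependent sample complexity of offline reinforcement learning in episodic tabular MDPs, up to logarithmic factors. Let $H$ be the horizon, $S$ the number of states, $\Delta$ the smallest positive suboptimality gap, and $\sigma^2\le H^2/4$ the largest conditional variance of the optimal return. If the data visit every state-action pair used by an optimal policy with probability at least $P$, then

$$\widetilde\Theta\left(\frac1P\left(\frac{\sigma^2}{\Delta^2}+\frac H\Delta\right)\right)$$

trajectories are necessary and sufficient to find an exactly optimal policy. If the optimal policies have concentrability coefficient $C^*$, then

$$\widetilde\Theta\left(\frac{HSC^*}{\varepsilon}\left(\frac{\sigma^2}{\Delta\vee\varepsilon}+H\right)\right)$$

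trajectories are necessary and sufficient to find an $\varepsilon$-optimal policy. The worst-case horizon factors are therefore $H^2$ and $H^3$. Wang, Cui and Du (2022) had placed the first between $H$ and $H^3$, and the second between $H^2$ and $H^3$.

One algorithm attains both rates. It runs in nearly linear time and needs no knowledge of the gap, variance or coverage. It re-evaluates the policy under construction on dyadic blocks of steps, which controls selection bias with only $O(\log H)$ splits of the data.

## 1 Introduction

In offline reinforcement learning (RL), a learner receives $N$ trajectories of a behavior policy and must output a good policy without further interaction. Pessimistic algorithms make this possible even when the data cover only optimal behavior (Jin et al., 2021; Rashidinejad et al., 2021). For time-inhomogeneous tabular MDPs, the *minimax* sample complexity is $\widetilde\Theta(H^3SC^*/\varepsilon^2)$ (Xie et al., 2021; Li et al., 2024).

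Learning is faster when suboptimal actions lose at least $\Delta$. Wang et al. (2022) proved two such *gap-dependent* bounds:

$$\widetilde O\left(\frac{H^3}{P\Delta^2}\right)\ \text{ for an exactly optimal policy},\qquad \widetilde O\left(\frac{H^3SC^*}{\varepsilon\Delta}\right)\ \text{ for an $\varepsilon$-optimal policy}.$$

Their lower bounds are smaller by factors of $H^2$ and $H$, respectively, which left the following question open.

> ***How does the gap-dependent sample complexity of offline RL depend on the horizon?***

To see the difficulty, suppose that each relevant state-action pair has $n$ samples. Pessimistic value iteration subtracts about $\sqrt{\mathrm{Var}_h/n}$ at step $h$, and these penalties can sum to $\sqrt{H^3/n}$. A *fixed* policy can be evaluated to accuracy $\sqrt{H^2/n}$, because errors at different steps cancel. A *learned* policy selects actions whose errors are positive, so the cancellation is lost. The gap does not by itself prevent this. Optimal actions can be tied, and away from optimal trajectories the covered actions can have arbitrarily close attainable values.

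**Our contributions.** We answer the question in both settings (Table 1).

- For exact identification, we improve the upper bound and the lower bound by a factor of $H$ each. They meet at $H^2/(P\Delta^2)$.
- Under concentrability, we raise the lower bound by a factor of $H$, so $H^3SC^*/(\varepsilon\Delta)$ is optimal in the worst case.
- In both settings we give matching bounds at every level of the conditional variance $\sigma^2$.

The upper bounds allow ties, and they need a gap only at states that optimal policies visit.

| Goal | Upper bound of Wang et al. (2022) | Lower bound of Wang et al. (2022) | This work, worst case | This work, given $\sigma^2$ |
|---|---|---|---|---|
| Exactly optimal | $\frac{H^3}{P\Delta^2}$ | $\frac{H}{P\Delta^2}$ | $\frac{H^2}{P\Delta^2}$ | $\frac1P\left(\frac{\sigma^2}{\Delta^2}+\frac H\Delta\right)$ |
| $\varepsilon$-optimal, $\varepsilon\le\Delta$ | $\frac{H^3SC^*}{\varepsilon\Delta}$ | $\frac{H^2SC^*}{\varepsilon\Delta}$ | $\frac{H^3SC^*}{\varepsilon\Delta}$ | $\frac{HSC^*}{\varepsilon}\left(\frac{\sigma^2}{\Delta}+H\right)$ |

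*Table 1: Number of trajectories, omitting logarithmic factors. Each entry in the last two columns is both an upper and a lower bound.*

**Technical novelty.** We first construct a variance-penalized Bellman backup whose exponential moment bound survives composition. A block of steps then pays for a single confidence term, whatever its length.

This backup requires a policy that is independent of the samples. Using new samples after each of the $H$ action choices would lose the factor $H$ that we want to save. We show that a dyadic schedule with $O(\log H)$ batches is enough. The resulting confidence bound for the learned policy (Lemma 7) holds in every MDP, with or without a gap.

**Paper overview.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the algorithm and the upper bounds. Section 5 gives the lower bounds. Complete proofs are in the appendices.

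## 2 Related works

**Gap-dependent offline RL.** The closest work is Wang et al. (2022), whose two coverage settings we study. Hu et al. (2021) obtain fast rates under margin conditions. Nguyen-Tang et al. (2023) prove gap-dependent bounds with linear function approximation.

**Minimax rates and policy evaluation.** Yin and Wang (2021) bound the loss of pessimistic value iteration by a sum of per-step standard errors. Yin and Wang (2020) and Yin et al. (2021) show that, under uniform coverage, evaluating a fixed policy has horizon factor $H^2$, while learning has factor $H^3$. We use the two-fold subsampling device of Li et al. (2024) to make samples at different steps independent.

**Gap-dependent bounds with interaction.** Online bounds include those of Simchowitz and Jamieson (2019), Xu et al. (2021) and Zhang et al. (2026). Xu et al. replace bootstrapping by Monte Carlo estimates at states whose optimal action has been identified. Our algorithm re-evaluates all states, since offline data may never identify that action.

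Chen et al. (2025) introduce a maximum conditional total variance and show that gap-dependent regret must depend on it. Our $\sigma^2$ is a version of their quantity restricted to future steps and optimal policies. Our hard instances use their layout of rarely visited Bernoulli bandits spread across steps; see also Domingues et al. (2021). For gap-dependent bounds with a simulator, see Zanette et al. (2019) and Al Marjani and Proutiere (2021).

**Algorithmic ingredients.** Choosing actions backwards against the value of an already fixed continuation is policy search by dynamic programming (Bagnell et al., 2003). Separating selection from evaluation appears in double Q-learning (van Hasselt, 2010). Our blocks are those of the binary indexed tree (Fenwick, 1994), which are also used in private continual counting (Dwork et al., 2010; Chan et al., 2011). The backup is related to the estimators of Maurer and Pontil (2009) and Catoni (2012).

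## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The symbols $\widetilde O$, $\widetilde\Theta$ and $\gtrsim$ hide constants and factors polylogarithmic in $S,A,H,N,1/\delta$.

**Finite-horizon MDPs.** An MDP has $S$ states, $A$ actions, horizon $H$ and initial distribution $\rho$. At a triple $x=(h,s,a)$, a reward $r\in[0,1]$ and a next state $s'$ are drawn from an unknown law that depends only on $x$. We write $\mathbb E_x$ and $\mathbb V_x$ for the mean and variance under this law. Functions of the state inside them are evaluated at $s'$. Along a trajectory, $x_t=(t,s_t,a_t)$.

**Policies and values.** A Markov policy $\pi$ has value functions $V_h^\pi$ and $Q^\pi(x)=\mathbb E_x[r+V^\pi_{h+1}]$, with $V^\pi_{H+1}=0$. The optimal value functions are $V^*$ and $Q^*$. Expectation over a trajectory of $\pi$ is denoted by $\mathbb E^\pi$.

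**Learning objective.** The learner receives $N\ge2$ independent trajectories of an unknown behavior policy. Let $\mu(x)$ be the probability that one such trajectory visits $x$. The output $\hat\pi$ is measured by

$$\mathrm{SubOpt}(\hat\pi)=\mathbb E_{s\sim\rho}\left[V_1^*(s)-V_1^{\hat\pi}(s)\right].$$

**Gap quantities.** The gap of $x=(h,s,a)$ is $\mathrm{gap}(x)=V_h^*(s)-Q^*(x)$. Telescoping gives

$$V_h^*(s)-V_h^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge h}\mathrm{gap}(x_t)\,\Big|\,s_h=s\Big].\tag{1}$$

Let $\Pi^*$ be the set of deterministic policies that take a zero-gap action at every $(h,s)$. Let $\mathcal R$ be the set of pairs $(h,s)$ that some $\pi\in\Pi^*$ visits with positive probability. Let $\mathcal Z$ be the set of zero-gap triples $(h,s,a)$ with $(h,s)\in\mathcal R$. Every triple in $\mathcal Z$ is visited by some $\pi\in\Pi^*$, and for $h<H$ all its possible successors lie in $\mathcal R$.

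Let $\Delta_h(s)$ be the smallest positive gap at $(h,s)$, or $\infty$ if there is none. Set $\Delta=\min_{(h,s)\in\mathcal R}\Delta_h(s)$. We assume $\Delta<\infty$, since otherwise every policy is optimal. Thus $\Delta\le H$.

**Coverage quantities.** Let $d^\pi(x)$ be the probability that $\pi$ visits $x$. Define

$$P=\min_{x\in\mathcal Z}\mu(x),\qquad C^*=\max_{\pi\in\Pi^*}\max_{x:\,d^\pi(x)>0}\frac{d^\pi(x)}{\mu(x)}.$$

Nothing is assumed about coverage outside $\mathcal Z$.

**Variance quantities.** Let $\mathrm{Var}^\pi(x)=\mathbb V_x(r+V^\pi_{h+1})$ and $\mathrm{Var}^*(x)=\mathbb V_x(r+V^*_{h+1})$.

**Definition 1 (Conditional variance and its coverage-weighted form).**

$$\sigma^2=\max_{\pi\in\Pi^*,\,(h,s)\in\mathcal R}\mathbb E^\pi\Big[\sum_{t\ge h}\mathrm{Var}^*(x_t)\,\Big|\,s_h=s\Big],\qquad \mathcal V_h(s)=\max_{\pi\in\Pi^*}\mathbb E^\pi\Big[\sum_{t\ge h}\frac{\mathrm{Var}^*(x_t)}{\mu(x_t)}\,\Big|\,s_h=s\Big].$$

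**Remark 1.** The first expectation is the variance of the return of $\pi$ from $(h,s)$, so $\sigma^2\le H^2/4$. Also, $\mathcal V_h(s)\le\sigma^2/P$ on $\mathcal R$.

## 4 Main Results

### 4.1 Algorithm Overview: Dyadic-LCB

Given $\delta\in(0,1)$, set

$$L=\lfloor\log_2H\rfloor+2,\qquad \Lambda=\{2^i/H:\ i=0,\dots,\lceil\log_2N\rceil\},\qquad \iota=\log(9SAH|\Lambda|/\delta).$$

Each triple $x$ receives $L$ batches, each containing $k(x)$ *pairs* of observed transitions. Call $x$ *$\lambda$-active* if $k(x)\ge32LH\lambda$. Given a function $V$, let $Y_i,Y_i'$ be the two values of $r+V(s')$ in the $i$-th pair of batch $j$. For $\lambda$-active $x$, define

$$B^\lambda_{x,j}V=\frac1{k(x)}\sum_{i=1}^{k(x)}\left[\frac{Y_i+Y_i'}2-\frac{\lambda}{k(x)}(Y_i-Y_i')^2\right].\tag{2}$$

For all other triples, set $B^\lambda_{x,j}V=0$.

For $h\in[H]$, let $2^{j(h)}$ be the largest power of two dividing $H+1-h$, and let $h^+=h+2^{j(h)}$.

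**Algorithm 1 (Dyadic-LCB).**

1. Form two disjoint sets of $\lfloor N/2\rfloor$ trajectories. With $N'(x)$ the number of visits to $x$ in the first set, put $k(x)=\lfloor(N'(x)/4-2\iota)_+/(2L)\rfloor$.
2. Arrange the first $2Lk(x)$ transitions from $x$ in the second set into batches $0,\dots,L-1$. If some triple has too few transitions, return an arbitrary policy.
3. Set $\underline V_{H+1}=0$. For $h=H,\dots,1$, perform the following two operations.
   - **Select.** For every $x=(h,s,a)$, set
   $$\underline Q(x)=0\vee\max_{\lambda\in\Lambda}\left\{B^\lambda_{x,L-1}\underline V_{h+1}-\iota/\lambda\right\}.$$
   Choose $\hat\pi_h(s)\in\arg\max_a\underline Q(h,s,a)$.
   - **Re-evaluate.** For each $\lambda\in\Lambda$, start from $U^\lambda_{h^+}=\underline V_{h^+}$. For $t=h^+-1,\dots,h$ and all $s$, compute $U_t^\lambda(s)=B^\lambda_{(t,s,\hat\pi_t(s)),\,j(h)}U^\lambda_{t+1}$. Set
   $$\underline V_h(s)=\max_a\underline Q(h,s,a)\ \vee\ \max_{\lambda\in\Lambda}\left\{U^\lambda_h(s)-\iota/\lambda\right\}.$$
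4. Return $\hat\pi$.

Each retained transition enters at most $|\Lambda|$ backups, and the running time is $\widetilde O(NH+SAH)$.

### 4.2 Gap-dependent Upper Bounds

The logarithmic factors in the following result are made explicit in Theorem 3.

**Theorem 1 (Upper bounds, informal).** *With probability at least $1-\delta$, the output of Algorithm 1 has both of the following properties.*

*(a) $\mathrm{SubOpt}(\hat\pi)=0$ if*

$$N\gtrsim\max_{(h,s)\in\mathcal R}\frac{\mathcal V_h(s)}{\Delta_h(s)^2}+\frac H{P\Delta}.$$

*(b) For every $\varepsilon>0$, $\mathrm{SubOpt}(\hat\pi)\le\varepsilon$ if*

$$N\gtrsim\frac{HSC^*}\varepsilon\left(\frac{\sigma^2}{\Delta\vee\varepsilon}+H\right).$$

**Remark 2.** The right side in (a) is at most $(\sigma^2/\Delta^2+H/\Delta)/P=O(H^2/(P\Delta^2))$. It can be much smaller, because each gap is compared only with the variance that follows it. For $\varepsilon\le H$, the right side in (b) is $O(H^3SC^*/\varepsilon^2)$. The algorithm therefore keeps the minimax guarantee when the gap is too small to help.

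### 4.3 Proof Sketch

**Evaluating a fixed policy.** The penalty in (2) is chosen so that

$$\mathbb E\exp\left(\lambda\left(B^\lambda_{x,j}V-\mathbb E_x[r+V]\right)\right)\le1.$$

By Jensen's inequality, the same bound holds after any number of backups along a fixed policy. Subtracting $\iota/\lambda$ once gives a lower confidence bound.

The accumulated penalty is of order $\lambda u$, where $u=\mathbb E^\pi\sum_t\mathrm{Var}^\pi(x_t)/k(x_t)$. The penalties also contain the variance of the estimation error, which we absorb into the slack in Jensen's inequality. Optimizing over $\lambda$ gives a width whose main term is $\sqrt{\iota u}$.

**Evaluating the learned policy.** Blocks $[h,h^+)$ of equal length are disjoint. Each re-evaluation therefore reads unused samples, and it does so after the policy on its block has been fixed. Moreover, the sequence $h,h^+,(h^+)^+,\dots$ reaches $H+1$ in $O(\log H)$ jumps. Every value estimate is thus at least as accurate as a chain of $O(\log H)$ fixed-policy evaluations. Earlier steps may select among these estimates, but the estimates are already accurate at all states simultaneously.

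**End of proof.** Suppose $\hat\pi$ is optimal on $\mathcal R$ after step $h$. An optimal action at $(h,s)\in\mathcal R$ is then underestimated by less than $\Delta_h(s)$, and no action is overestimated. Backward induction gives (a). For (b), we bound the loss at the first suboptimal action, where it is at least $\Delta$.

## 5 Gap-Dependent Lower Bounds

**Theorem 2 (Lower bounds, informal).** *Fix the horizon, gap, conditional variance and coverage coefficient. In the worst case, every algorithm needs*

$$\Omega\left(\frac1P\Big(\frac{\sigma^2}{\Delta^2}+\frac H\Delta\Big)\log\frac1\delta\right)\qquad\text{and}\qquad\Omega\left(\frac{HSC^*}{\varepsilon}\Big(\frac{\sigma^2}{\Delta\vee\varepsilon}+H\Big)\right)$$

*trajectories for exact identification and for $\varepsilon$-optimality, respectively.*

Theorem 4 in Appendix C states the parameter ranges.

**Proof sketch.** A trajectory makes at most one meaningful decision, which determines whether it collects reward $\Theta(H)$ or nothing. The better action fails with probability $p=\sigma^2/H^2$. The worse action fails with probability $p+\gamma$, where $\gamma=\Theta(\Delta/H)$. Distinguishing them takes $\Omega(\sigma^2/\Delta^2+H/\Delta)$ observations.

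One such decision, observed with probability $\Theta(P)$, gives the first bound. For the second, we use $\Theta(HS)$ independent decisions whose total probability is $\Theta(\varepsilon/\Delta)$.

**Discussion.** In these instances, the variance of the optimal return from the initial distribution is only $O(P\sigma^2)$ or $O(\varepsilon\sigma^2/\Delta)$. Hence $\sigma^2$ cannot be replaced by the unconditional variance. Chen et al. (2025) proved the corresponding separation for online regret. Remark 3 shows that exact identification also requires $P$ to cover all optimal policies, and that covering one is not enough.

## 6 Conclusion

The optimal horizon factor in gap-dependent offline RL is $H^2$ for exact identification and $H^3$ under concentrability. In both cases, a single algorithm also attains the optimal dependence on the conditional variance.

Our bounds match up to logarithmic factors over the stated classes. We do not claim that Theorem 1(a) is optimal on each individual instance. The proof also uses independent samples at different steps, so it does not determine the rates for time-homogeneous or discounted MDPs, where samples can be pooled.

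## Appendix A. Notations and Technical Lemmas

### A.1 Notations

We use $L\ge2$ and $\iota\ge1$ throughout. "Reachable" means visited with positive probability. For $u\ge0$ and $k\ge1$, define

$$w(u,k)=24\sqrt{\iota u}+\frac{128LH\iota}{k}.$$

### A.2 Technical Lemmas

**Lemma 1 (Slack in Jensen's inequality).** *If $|W|\le H$ and $\lambda\ge1/H$, then*

$$\mathbb Ee^{\lambda W}\ge\exp\left(\lambda\,\mathbb EW+\frac{\lambda\,\mathbb V(W)}{8H}\right).$$

*Proof.* Let $X=(W-\mathbb EW)/(2H)\in[-1,1]$. On this interval, $e^X\ge1+X+X^2/3$. Also, $\log(1+z)\ge3z/4$ for $z\in[0,1/3]$. Hence $\mathbb Ee^X\ge\exp(\mathbb EX^2/4)$. Since $2H\lambda\ge1$, Jensen's inequality gives

$$\mathbb Ee^{2H\lambda X}\ge(\mathbb Ee^X)^{2H\lambda}\ge\exp\left(\frac{\lambda\mathbb V(W)}{8H}\right).\qquad\square$$

**Lemma 2 (Absorbing a variance term).** *Fix a deterministic policy $\pi$, steps $h<h'$ and a state $s$. Let $g_t$ take values in $[0,H]$, and let $b\ge0$. Suppose that*

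$$g_t(z)\le\mathbb E_x[g_{t+1}]+b(x)+\frac{\mathbb V_x(g_{t+1})}{2LH}$$

*at every $x=(t,z,\pi_t(z))$ with $t<h'$ that is reachable from $(h,s)$. Then*

$$g_h(s)\le\mathbb E^\pi\Big[(1+1/L)\,g_{h'}(s_{h'})+2\sum_{t=h}^{h'-1}b(x_t)\,\Big|\,s_h=s\Big].$$

*Proof.* The function $\Phi(g)=g+g^2/(LH)$ is increasing and $2$-Lipschitz on $[0,H]$. Thus

$$\Phi(g_t(z))\le\Phi(\mathbb E_xg_{t+1})+2b(x)+\frac{\mathbb V_x(g_{t+1})}{LH}=\mathbb E_x\Phi(g_{t+1})+2b(x).$$

Iterate this inequality and use $g\le\Phi(g)\le(1+1/L)g$. $\square$

**Lemma 3 (Choice of $\lambda$).** *Let $u\ge0$ and $1\le k\le N$. Either $w(u,k)\ge H$, or some $\lambda\in\Lambda$ satisfies $k\ge32LH\lambda$ and $32\lambda u+2\iota/\lambda\le w(u,k)$.*

*Proof.* Put $\lambda_*=\min\{\frac14\sqrt{\iota/u},\,k/(32LH)\}$. Then

$$32\lambda_*u\le8\sqrt{\iota u},\qquad 4\iota/\lambda_*\le16\sqrt{\iota u}+128LH\iota/k.$$

If $\lambda_*<1/H$, the second inequality gives $w(u,k)\ge H$. Otherwise $\lambda_*\in[1/H,N/H]$, and we take $\lambda\in\Lambda\cap(\lambda_*/2,\lambda_*]$. $\square$

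### A.3 Sample counts

**Lemma 4.** *With probability at least $1-3SAHe^{-\iota}$, step 2 of Algorithm 1 finds enough transitions, and*

$$N\mu(x)\le48L\,(k(x)+2\iota)\quad\text{for all }x.\tag{3}$$

*Proof.* A binomial variable $X$ with mean $m$ satisfies $\mathbb Ee^{\pm X}\le\exp(m(e^{\pm1}-1))$. Each of the events $X>2m+\iota$ and $X<m/2-\iota$ therefore has probability at most $e^{-\iota}$.

Let $m=\lfloor N/2\rfloor\mu(x)\ge N\mu(x)/3$, and let $N''(x)$ count the visits in the second set. Outside three such events per triple,

$$N''(x)\ge m/2-\iota\ge N'(x)/4-2\iota\ge m/8-3\iota.$$

It follows that $N''(x)\ge2Lk(x)$. It also follows that

$$k(x)\ge\frac{m/8-3\iota}{2L}-1\ge\frac{N\mu(x)}{48L}-2\iota.\qquad\square$$

## Appendix B. Proof of main theorem

Condition on the first set of trajectories, which fixes every $k(x)$. Generate the second set as follows. Give each triple an independent infinite list of i.i.d. transitions, and let its $i$-th visit use the $i$-th entry. This produces the correct law for the data.

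We analyze the version of Algorithm 1 that reads the first $2Lk(x)$ entries of each list. Its samples are mutually independent, and it agrees with the actual algorithm on the event of Lemma 4.

### B.1 One backup

**Lemma 5.** *Fix $x=(h,s,a)$, $\lambda\in\Lambda$ and a function $V$ with values in $[0,H-h]$. Write $B=B^\lambda_{x,j}V$, $y=\mathbb E_x[r+V]$ and $v=\mathbb V_x(r+V)$. Then $B\in[0,H-h+1]$ and $\mathbb Ee^{\lambda(B-y)}\le1$. If $x$ is $\lambda$-active, then also*

$$\mathbb Ee^{\lambda(y-B)}\le e^{4\lambda^2v/k(x)}.$$

*Proof.* If $x$ is not active, then $B=0\le y$ and the claims hold. Otherwise let $\theta=\lambda/k(x)\le1/(64H)$, and consider one summand

$$Z=\frac{Y+Y'}2-\theta(Y-Y')^2.$$

Since $\theta|Y-Y'|\le1/2$, the variable $Z$ lies between $Y$ and $Y'$. This gives the range of $B$. It also gives

$$\mathbb E(Z-y)^2\le\mathbb E(Y-y)^2+\mathbb E(Y'-y)^2=2v.$$

Moreover, $\mathbb E(Z-y)=-2\theta v$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

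$$\mathbb Ee^{\theta(Z-y)}\le1,\qquad\mathbb Ee^{\theta(y-Z)}\le1+4\theta^2v.$$

Finally, $\lambda(B-y)$ is a sum of $k(x)$ independent copies of $\theta(Z-y)$. $\square$

### B.2 Evaluating a fixed policy on a block

**Lemma 6.** *Fix a deterministic policy $\pi$, steps $h<h'$, a state $s$, a batch $j$ and $\lambda\in\Lambda$. Fix a function $U_{h'}$ with $0\le U_{h'}\le V^\pi_{h'}$. For $t=h'-1,\dots,h$, define $U_t(z)=B^\lambda_{(t,z,\pi_t(z)),j}U_{t+1}$.*

*(i) With probability at least $1-e^{-\iota}$, we have $U_h(s)-\iota/\lambda\le V_h^\pi(s)$.*

*(ii) Suppose that every triple reachable from $(h,s)$ under $\pi$ before step $h'$ is $\lambda$-active. Then, with probability at least $1-e^{-\iota}$,*

$$V_h^\pi(s)-\Big(U_h(s)-\frac\iota\lambda\Big)\le\mathbb E^\pi\Big[\Big(1+\frac1L\Big)(V^\pi_{h'}-U_{h'})(s_{h'})+32\lambda\sum_{t=h}^{h'-1}\frac{\mathrm{Var}^\pi(x_t)}{k(x_t)}\,\Big|\,s_h=s\Big]+\frac{2\iota}\lambda.$$

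*Proof.* Write $x=(t,z,\pi_t(z))$. Let $\mathcal G_{t+1}$ be generated by the samples of batch $j$ at steps $t+1,\dots,h'-1$. It determines $U_{t+1}$ and is independent of the samples at step $t$.

(i) Lemma 5 and Jensen's inequality give

$$\mathbb E\big[e^{\lambda(U_t-V_t^\pi)(z)}\mid\mathcal G_{t+1}\big]\le e^{\lambda\mathbb E_x[U_{t+1}-V^\pi_{t+1}]}\le\mathbb E_x\,e^{\lambda(U_{t+1}-V^\pi_{t+1})}.$$

Backward induction yields $\mathbb Ee^{\lambda(U_h-V_h^\pi)(s)}\le1$. Markov's inequality proves (i).

(ii) We consider only states reachable from $(h,s)$. Put $\theta_x=\lambda/k(x)\le1/(32LH)$. Define deterministic functions by $V^\circ_{h'}=U_{h'}$ and

$$V_t^\circ(z)=\mathbb E_x[r+V^\circ_{t+1}]-8\theta_x\mathbb V_x(r+V^\circ_{t+1}).$$

A variable in $[0,H]$ has variance at most $H$ times its mean. Induction therefore gives $0\le V_t^\circ\le V_t^\pi$.

First we compare $U$ with $V^\circ$. Let $W_t=V^\circ_t-U_t\in[-H,H]$. Then

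$$W_t(z)=\mathbb E_xW_{t+1}+\big(\mathbb E_x[r+U_{t+1}]-U_t(z)\big)-8\theta_x\mathbb V_x(r+V^\circ_{t+1}).$$

Apply Lemma 5 to the middle term, using $\mathbb V_x(r+U_{t+1})\le2\mathbb V_x(r+V^\circ_{t+1})+2\mathbb V_x(W_{t+1})$. This gives

$$\mathbb E\big[e^{\lambda W_t(z)}\mid\mathcal G_{t+1}\big]\le\exp\big(\lambda\mathbb E_xW_{t+1}+8\lambda\theta_x\mathbb V_x(W_{t+1})\big)\le\mathbb E_x\,e^{\lambda W_{t+1}}.$$

The last step is Lemma 1, because $8\theta_x\le1/(8H)$. Since $W_{h'}=0$, induction gives $\mathbb Ee^{\lambda W_h(s)}\le1$. Thus $W_h(s)\le\iota/\lambda$ with probability at least $1-e^{-\iota}$.

Next we compare $V^\circ$ with $V^\pi$. The functions $g_t=V_t^\pi-V_t^\circ\in[0,H]$ satisfy

$$g_t(z)\le\mathbb E_xg_{t+1}+16\theta_x\mathrm{Var}^\pi(x)+16\theta_x\mathbb V_x(g_{t+1}).$$

Since $16\theta_x\le1/(2LH)$, Lemma 2 applies with $b(x)=16\theta_x\mathrm{Var}^\pi(x)$. Adding the bounds on $g_h(s)$ and $W_h(s)$ proves (ii). $\square$

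### B.3 Evaluating the learned policy

**No sample is read by two operations.** Selection at step $h$ reads only batch $L-1$ at step $h$. Re-evaluation at step $h$ reads batch $j(h)\le L-2$ at the steps in $[h,h^+)$. Two distinct steps with the same value $j$ of $j(h)$ differ by at least $2^{j+1}$. Their blocks have length $2^j$, so they are disjoint.

The policy and the terminal function used by an operation are determined by previous operations. Conditionally on those operations, Lemmas 5 and 6 therefore apply. Here we view selection at $x=(h,s,a)$ as the evaluation, on the block $[h,h+1)$, of the policy that plays $a$ and then follows $\hat\pi$.

**The good event.** Let $\mathcal E$ be the event that the conclusion of Lemma 4 and the following two properties hold.

- Consider any operation whose terminal function satisfies $\underline V_{h'}\le V_{h'}^{\hat\pi}$. Both statements of Lemma 6 hold for every $\lambda\in\Lambda$, every starting state and, in a selection, every action.
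- For every $\lambda\in\Lambda$ and every $\lambda$-active $x=(h,s,a)$,

$$\mathbb E_x[r+\underline V_{h+1}]-B^\lambda_{x,L-1}\underline V_{h+1}\le\frac{4\lambda\mathbb V_x(r+\underline V_{h+1})}{k(x)}+\frac\iota\lambda.\tag{4}$$

By Lemma 5 and Markov's inequality, each instance of (4) fails with probability at most $e^{-\iota}$. In total there are at most $3SAH+5SAH|\Lambda|$ failure events, each of probability at most $e^{-\iota}$. Hence $\Pr(\mathcal E)\ge1-\delta$.

The rest of this appendix takes place on $\mathcal E$. Expectations are now over trajectories of the true MDP, with the data held fixed.

**Lemma 7 (Confidence bound for the learned policy).** *On $\mathcal E$, we have $\underline V_h\le V_h^{\hat\pi}$ for all $h$. For $x=(h,s,a)$, let $k_{\min}(x)$ be the smallest value of $k$ among $x$ and the triples reachable from it under $\hat\pi$. Let*

$$u(x)=\mathbb E^{\hat\pi}\Big[\sum_{t\ge h}\frac{\mathrm{Var}^{\hat\pi}(x_t)}{k(x_t)}\,\Big|\,x_h=x\Big].$$

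*Then, with the right side read as $\infty$ when $k_{\min}(x)=0$,*

$$0\le Q^{\hat\pi}(x)-\underline Q(x)\le66\sqrt{L\iota\,u(x)}+\frac{350L^2H\iota}{k_{\min}(x)}.$$

*Proof.* Suppose $\underline V_t\le V_t^{\hat\pi}$ for all $t>h$. By Lemma 6(i), every candidate in the definitions of $\underline Q$ and $\underline V_h$ at step $h$ is at most the corresponding value of $\hat\pi$. Backward induction gives $\underline Q\le Q^{\hat\pi}$ and $\underline V\le V^{\hat\pi}$ everywhere.

For the width, assume $k_{\min}(x)\ge1$. Define $h_0=h$, $h_1=h+1$ and $h_{i+1}=h_i^+$ for $i\ge1$, stopping at $h_n=H+1$. The map $t\mapsto t^+$ deletes the lowest nonzero binary digit of $H+1-t$, so $n\le L$.

Start a trajectory at $x$ and follow $\hat\pi$. Define

$$D_0=Q^{\hat\pi}(x)-\underline Q(x),\qquad D_i=(V^{\hat\pi}_{h_i}-\underline V_{h_i})(s_{h_i})\quad(1\le i\le n),$$

$$u_i=\mathbb E\Big[\sum_{t=h_i}^{h_{i+1}-1}\frac{\mathrm{Var}^{\hat\pi}(x_t)}{k(x_t)}\,\Big|\,x_{h_i}\Big]\quad(0\le i<n).$$

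We claim that

$$D_i\le(1+1/L)\,\mathbb E[D_{i+1}\mid x_{h_i}]+w(u_i,k_{\min}(x)).$$

If the last term is at least $H$, this holds because $0\le D_i,D_{i+1}\le H$. Otherwise, take $\lambda$ from Lemma 3. All reachable triples are then $\lambda$-active, and Lemma 6(ii) gives the claim.

We have $D_n=0$, $(1+1/L)^n\le e$ and $\sum_i\mathbb Eu_i=u(x)$. Unrolling the claim and applying the Jensen and Cauchy–Schwarz inequalities gives

$$D_0\le e\sum_{i<n}\mathbb E\,w(u_i,k_{\min}(x))\le24e\sqrt{L\iota\,u(x)}+\frac{128eL^2H\iota}{k_{\min}(x)}.\qquad\square$$

### B.4 Final calculations

#### B.4.1 Exact identification

Assume $P>0$ and, for a sufficiently large absolute constant $c$,

$$N\ge c\,\iota\left(L^2\max_{(h,s)\in\mathcal R}\frac{\mathcal V_h(s)}{\Delta_h(s)^2}+\frac{L^3H}{P\Delta}\right).\tag{5}$$

Since $\Delta\le H$, this implies $NP\ge192L\iota$. By (3), we then have $k(x)\ge N\mu(x)/(96L)$ for all $x\in\mathcal Z$.

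We show by backward induction that $\hat\pi$ takes a zero-gap action at every pair in $\mathcal R$. Assume this holds after step $h$. Fix $(h,s)\in\mathcal R$ and a zero-gap triple $x=(h,s,a^*)$.

A trajectory that starts at $x$ and follows $\hat\pi$ stays in $\mathcal Z$ and agrees with a policy in $\Pi^*$. By (1), $Q^{\hat\pi}(x)=V_h^*(s)$, and $\mathrm{Var}^{\hat\pi}=\mathrm{Var}^*$ along this trajectory. Therefore

$$u(x)\le\frac{96L\,\mathcal V_h(s)}N,\qquad k_{\min}(x)\ge\frac{NP}{96L}.$$

Lemma 7 and (5) give $V_h^*(s)-\underline Q(x)<\Delta_h(s)$. For $\hat x=(h,s,\hat\pi_h(s))$, it follows that

$$Q^*(\hat x)\ge Q^{\hat\pi}(\hat x)\ge\underline Q(\hat x)\ge\underline Q(x)>V_h^*(s)-\Delta_h(s).$$

Thus $\mathrm{gap}(\hat x)=0$, which completes the induction. By (1), $\mathrm{SubOpt}(\hat\pi)=0$.

#### B.4.2 Suboptimality under concentrability

Assume $C^*<\infty$, so that $\mu>0$ on $\mathcal Z$. For $x=(h,s,a)\in\mathcal Z$, put $q(x)=96L\iota/(N\mu(x))$. We claim that

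$$\mathbb E_x[r+\underline V_{h+1}]-\underline Q(x)\le24\sqrt{q(x)\,\mathbb V_x(r+\underline V_{h+1})}+128LHq(x).\tag{6}$$

The left side is always at most $H$. If $k(x)<2\iota$, then (3) gives $q(x)\ge1/2$, and (6) follows. If $k(x)\ge2\iota$, then (3) gives $\iota/k(x)\le q(x)$. In that case (6) follows from (4) and Lemma 3 with $u=\mathbb V_x(r+\underline V_{h+1})/k(x)$.

Let $\pi^\circ\in\Pi^*$ agree with $\hat\pi$ wherever $\hat\pi$ takes a zero-gap action. Let $g_h=V_h^*-\underline V_h\in[0,H]$. For $(h,s)\in\mathcal R$ and $x=(h,s,\pi^\circ_h(s))$, we have $\underline V_h(s)\ge\underline Q(x)$. By (6) and the triangle inequality for standard deviations,

$$\begin{aligned}g_h(s)&\le\mathbb E_xg_{h+1}+24\sqrt{q(x)\mathrm{Var}^*(x)}+24\sqrt{q(x)\mathbb V_x(g_{h+1})}+128LHq(x)\\&\le\mathbb E_xg_{h+1}+24\sqrt{q(x)\mathrm{Var}^*(x)}+416LHq(x)+\frac{\mathbb V_x(g_{h+1})}{2LH}.\end{aligned}$$

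Set $z_h(s)=\mathbb E^{\pi^\circ}[\sum_{t\ge h}q(x_t)\mid s_h=s]$. Lemma 2 and the Cauchy–Schwarz inequality give

$$g_h(s)\le48\sigma\sqrt{z_h(s)}+832LH\,z_h(s)\qquad\text{on }\mathcal R.\tag{7}$$

Run $\pi^\circ$ from $\rho$. Let $\tau$ be the first step at which it disagrees with $\hat\pi$, with $\tau=\infty$ if there is none. On $\{\tau\le H\}$, write $\ell=(V_\tau^*-V_\tau^{\hat\pi})(s_\tau)$ and $z=z_\tau(s_\tau)$. Identity (1) and Lemma 7 give

$$\mathrm{SubOpt}(\hat\pi)=\mathbb E^{\pi^\circ}[\mathbf 1\{\tau\le H\}\,\ell],\qquad\Delta\le\ell\le g_\tau(s_\tau).$$

Fix $\varepsilon>0$ and let $D=\Delta\vee\varepsilon$, so that $D\le\ell+\varepsilon$. Substitute $48\sigma\sqrt z\le D/4+2304\sigma^2z/D$ into (7) and rearrange:

$$\ell\le\frac\varepsilon3+\Big(\frac{3072\sigma^2}D+1110LH\Big)z.$$

The policy $\pi^\circ$ is deterministic, so it can visit at most $SH$ triples. By the Markov property,

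$$\mathbb E^{\pi^\circ}[\mathbf 1\{\tau\le H\}\,z]\le\sum_xd^{\pi^\circ}(x)q(x)\le\frac{96L\iota HSC^*}N.$$

Hence $\mathrm{SubOpt}(\hat\pi)\le\varepsilon$ provided that, for a sufficiently large absolute constant $c$,

$$N\ge c\,L\iota\,\frac{HSC^*}{\varepsilon}\Big(\frac{\sigma^2}{\Delta\vee\varepsilon}+LH\Big).\tag{8}$$

The two calculations establish the following theorem.

**Theorem 3 (Formal statement of Theorem 1).** *There is an absolute constant $c$ such that, for every MDP, behavior policy, $N\ge2$ and $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.*

*(a) If $P>0$ and (5) holds, Algorithm 1 returns a policy with $\mathrm{SubOpt}(\hat\pi)=0$.*

*(b) If $C^*<\infty$, then $\mathrm{SubOpt}(\hat\pi)\le\varepsilon$ for every $\varepsilon>0$ that satisfies (8).*

## Appendix C. Sample Complexity Lower Bounds

**Theorem 4 (Formal statement of Theorem 2).** *Let $H,S\ge4$, $\sigma_0\in[0,H/2]$ and $\Delta_0\in(0,H/16]$. Consider MDPs with $S$ states, three actions, horizon $H$, $\sigma\le\sigma_0$, and every positive gap at least $\Delta_0$. The learner may know the rewards and the behavior policy, and may output a stochastic Markov policy. There is an absolute constant $c'>0$ for which the following hold.*

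*(a) Let $P_0\in(0,1/18]$ and $\delta\in(0,1/4)$. Suppose that an algorithm achieves $\mathrm{SubOpt}=0$ with probability at least $1-\delta$ on all such instances with $P\ge P_0$. Then*

$$N\ge\frac{c'}{P_0}\Big(\frac{\sigma_0^2}{\Delta_0^2}+\frac H{\Delta_0}\Big)\log\frac1{4\delta}.$$

*(b) Let $C_0\ge9$ and $\varepsilon\in(0,H/512]$, and suppose that*

$$N\le\frac{c'HSC_0}\varepsilon\Big(\frac{\sigma_0^2}{\Delta_0\vee\varepsilon}+H\Big).$$

*Then every algorithm has $\mathrm{SubOpt}>\varepsilon$ with probability at least $1/16$ on some such instance with $C^*\le C_0$.*

*Proof.* Put $K=\lfloor H/2\rfloor\ge H/3$ and $R=H-K-1\ge H/4$. The construction has parameters $D\in[\Delta_0,H/16]$, $\beta\in(0,1/2]$, $\nu\in(0,1/3]$ and $m\in[K(S-3)]$. Set

$$p=\sigma_0^2/H^2\le1/4,\qquad\gamma=D/R\le1/4.$$

- **States.** There is an initial waiting state $\mathtt w$, two absorbing states $\mathtt g$ and $\mathtt b$, and $S-3$ decision states. Choose $m$ pairs, each consisting of a step in $\{2,\dots,K+1\}$ and a decision state. Call these pairs *sites*.
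- **Transitions from $\mathtt w$.** These do not depend on the action. They are chosen so that each site is visited with probability $\beta/m$. With the remaining probability, the trajectory stays at $\mathtt w$ throughout.
- **Transitions from a site.** One of actions 1 and 2 is the better one. It leads to $\mathtt b$ with probability $p$, and the other leads to $\mathtt b$ with probability $p+\gamma$. Otherwise both lead to $\mathtt g$. Action 3 always leads to $\mathtt b$. At decision states outside the sites, every action leads to $\mathtt b$.
- **Rewards.** During the last $R$ steps, $\mathtt g$ pays $1$ per step and $\mathtt w$ pays $1-p$ per step. All other rewards are zero.
- **Behavior policy.** At a site it plays actions $1,2,3$ with probabilities $\nu,\nu,1-2\nu$. Elsewhere it is uniform.

The $2^m$ instances differ only in which action is better at each site.

**Gaps and variance.** The optimal value is $(1-p)R$ at every site, and also at $\mathtt w$ up to step $K+2$. The only positive gaps are $\gamma R=D$ and $(1-p)R\ge D$. Among zero-gap triples, $\mathrm{Var}^*$ vanishes except at the sites, where it equals $p(1-p)R^2\le\sigma_0^2$. A trajectory meets at most one site, so $\sigma\le\sigma_0$. The unconditional variance of the optimal return is at most $\beta\sigma_0^2$.

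**Coverage.** After any site, the behavior policy reaches $\mathtt g$ with probability $\nu(2-2p-\gamma)\ge\nu$. It reaches $\mathtt b$ with probability at least $1-2\nu\ge\nu$. At each step, it is at $\mathtt w$ with the same probability as any other policy, and this probability is at least $1/2$. Accounting for the uniform choice among three actions, we obtain

$$C^*\le3/\nu,\qquad\text{and}\qquad P\ge\beta\nu/3\ \text{ when }m=1.\tag{9}$$

**Testing one site.** Let $n_0=\sigma_0^2/D^2+H/D$. Let $1-\eta$ be the Hellinger affinity between $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(p+\gamma)$. Then

$$\eta=\tfrac12\big(\sqrt{p+\gamma}-\sqrt p\big)^2+\tfrac12\big(\sqrt{1-p}-\sqrt{1-p-\gamma}\big)^2\le\frac{\gamma^2}{p+\gamma}\le\frac{16}{n_0}.$$

The last step uses $(p+\gamma)/\gamma^2=pR^2/D^2+R/D$ and $R\ge H/4$. Note also that $\eta\le\gamma\le1/4$.

Take two instances that differ at one site. Their trajectory laws differ only in the transition that follows action 1 or 2 at that site. The affinity of these laws is therefore $1-2\beta\nu\eta/m$.

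Le Cam's inequality states that $\int\min(d\mathbb P,d\mathbb Q)\ge\frac12(\int\sqrt{d\mathbb P\,d\mathbb Q})^2$ (Tsybakov, 2009, Lemma 2.3). Hence the two error probabilities of any randomized test based on $N$ trajectories sum to at least

$$\frac12\Big(1-\frac{2\beta\nu\eta}m\Big)^{2N}\ge\frac12\exp\Big(-\frac{128\beta\nu N}{mn_0}\Big).\tag{10}$$

**Part (a).** Take $m=1$, $D=\Delta_0$, $\nu=1/3$ and $\beta=9P_0$. By (9), $P\ge P_0$. No policy is optimal in both instances. Thus (10) gives $2\delta\ge\frac12\exp(-384P_0N/n_0)$, which is the claim.

**Part (b).** Take

$$m=K(S-3)\ge HS/12,\qquad D=\Delta_0\vee32\varepsilon,\qquad\nu=3/C_0,\qquad\beta=16\varepsilon/D.$$

By (9), $C^*\le C_0$. Choose the better actions independently and uniformly. Let $F\in[0,1]$ be the probability that the output policy does not play the better action, averaged over the sites. By (1),

$$\mathrm{SubOpt}\ge\beta DF=16\varepsilon F.$$

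Suppose that

$$N\le\frac{mn_0\log2}{128\beta\nu}=\frac{\log2}{6144}\cdot\frac{mC_0}\varepsilon\Big(\frac{\sigma_0^2}D+H\Big).$$

For small enough $c'$, this follows from the hypothesis, because $D\le32(\Delta_0\vee\varepsilon)$. The right side of (10) is then at least $1/4$. Drawing an action from the output policy at a site defines a randomized test for that site. Averaging over sites and instances gives $\mathbb EF\ge1/8$.

Since $\mathbb EF\le1/16+\Pr(F>1/16)$, some instance has $\Pr(F>1/16)\ge1/16$. On that event, $\mathrm{SubOpt}>\varepsilon$. $\square$

**Remark 3 (Covering one optimal policy is not enough).** Take the instance of part (a) with its site at step 2. Send the extra failure probability $\gamma$ of the worse action to a new state. At that state, one hidden action leads to $\mathtt g$ and the other two lead to $\mathtt b$.

Actions 1 and 2 at the site are now both optimal, and all positive gaps are at least $3R/4$ for every $\gamma$. An optimal policy that avoids the new state is still covered at level $P_0$. However, exact optimality requires either avoiding that state or playing its hidden action.

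Choose the better action and the hidden action uniformly and independently. For fixed $N$, the data become independent of both choices as $\gamma\to0$. The success probability of any algorithm is then at most $\frac12+\frac12\cdot\frac13+o(1)=\frac23+o(1)$. No finite sample size therefore guarantees exact identification with confidence above $2/3$.
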